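# How Many Targets Must Trade Sensors? Local Exchanges for Log-Determinant Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an assignment of range sensors that no small group of targets can improve is nearly optimal. We use the squared-range model of Zhou and Tokekar in any fixed dimension $d$. The value of a team is the log determinant of the relative-position part of its symmetric observability matrix. An assignment is *$k$-stable* if all these matrices are non-singular and no $k$ targets can raise the total by redistributing their own sensors and the idle ones. We determine the least $k$ for which stability bounds the loss per target, whatever the number and positions of sensors and targets. It is $d+1$ when every team has exactly $d$ sensors, and $d+2$ when team sizes are free. From this threshold on, the worst-case loss per target lies between $\Omega(k^{-2})$ and $O(k^{-c})$, where $c=c(d)>0$. Consequently, for fixed $d$ and $\varepsilon$, local search solves both problems in polynomial time with loss at most $\varepsilon$ per target.

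## I. Introduction

Assigning sensors to targets is a basic step in multi-target tracking. Zhou and Tokekar [1] score a team of range sensors by a measure of its observability matrix, and recompute the whole assignment at every time step. A network can instead keep its assignment and let a few targets trade sensors whenever this helps. We ask how many targets must be allowed to trade at once.

We study this question for the log determinant, which tracks better than the trace in the simulations of [1]. It equals $-\infty$ on degenerate teams, and its sign depends on the unit of length. We therefore measure the additive loss per target, which is independent of units.

We first find the exact threshold. In the plane, if no three targets can improve an assignment of pairs, then its loss per target is bounded by an absolute constant. Trades between two targets give no such bound. For teams of arbitrary size, the threshold is four. We then show that the loss tends to zero as larger trades are allowed, which gives an approximation scheme.

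The greedy guarantees of [1] have been extended to other sensing capabilities [2], [3]. For pairs, the ratio $1/3$ can be raised to $2/3-\varepsilon$ by weighted set packing [6]. These ratios require non-negative values. Approximation schemes are known for other error measures and special sensor layouts [4], [5].

The closest guarantees come from determinant maximization under matroid constraints. With $L$ targets, both of our problems are block-diagonal instances of dimension $dL$. The exchange algorithm of Brown et al. [7] was followed by approximations that are simply exponential in the dimension [8]–[11]. These give loss $O(d)$ per target. Our loss is arbitrarily small for fixed $d$. Such a result needs the geometry: with arbitrary measurement rows, the general problem contains Nash social welfare already for $d=1$, and that problem is APX-hard [12].

The geometric fact we use is that every observability matrix is a projection of vectors in one common space of dimension $d+1$. Our analysis of short cycles adapts the minimal violating cycles of [7]. It also uses a rank-one form of Bochi's bound on the joint spectral radius by short products [13], which we prove directly. The resulting change of coordinates is in the spirit of Forster's transform [14].

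## II. Overview of the Problem and Results

### A. Problem Formulation

There are $N$ sensors and $L$ targets $t_1,\dots,t_L$ at given positions in $\mathbb R^d$, $d\ge1$. For a team $S$ and a target $t$, let
$$\mathbb O(S,t)=\sum_{s\in S}(p_t-p_s)(p_t-p_s)^T,\qquad \omega(S,t)=\log\det\mathbb O(S,t).$$
This is the matrix $\mathbb O(p_{t})$ of [1], which omits the unknown control input. A singular matrix, including that of the empty team, has value $-\infty$. An assignment $A=(A_1,\dots,A_L)$ has value $\omega(A)=\sum_l\omega(A_l,t_l)$. It is *observable* if this value is finite.

**Problem 1 (General Assignment).** Partition the sensors into $L$ teams so as to maximize $\omega(A)$.

Assigning all sensors is no restriction, since $\omega$ is monotone.

**Problem 2 (Non-overlapping $d$-tuple Assignment).** Choose $L$ disjoint teams of exactly $d$ sensors so as to maximize $\omega(A)$. The other sensors are *idle*.

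For $d=2$, these are the two problems of [1].

A *$k$-exchange* passes to another feasible assignment by changing the teams of at most $k$ targets. An observable assignment is *$k$-stable* if no $k$-exchange increases $\omega$. It is *nearly $k$-stable* if none increases $\omega$ by more than $1$. For Problem $j$, define
$$\Gamma_j(k)=\sup\frac{\omega(\mathrm{OPT})-\omega(A)}{L},$$
over all instances in $\mathbb R^d$ and all $k$-stable assignments $A$. Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

### B. Contributions

Let $k_1=d+2$ and $k_2=d+1$.

**Theorem 1.** *For $j=1,2$, $\Gamma_j(k)$ is finite if and only if $k\ge k_j$.*

**Theorem 2.** *For $j=1,2$ and $k\ge k_j$,*
$$\frac{\pi^2}{(2k+1)^2}\le\Gamma_j(k)\le Ck^{-c}.$$

**Theorem 3.** *Fix $d$ and $\varepsilon>0$. For either problem with rational positions, a deterministic polynomial-time algorithm returns an assignment with $\omega(A)\ge\omega(\mathrm{OPT})-\varepsilon L$, or reports correctly that no assignment is observable.*

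Theorem 3 is a polynomial-time approximation scheme for the geometric mean of the determinants. The upper bounds allow arbitrary positions, and the lower bounds hold even in general position.

We start with the structure of stable assignments (Section III). We then treat larger exchanges and the algorithm (Section IV), and finally the lower bounds (Section V).

## III. Bounding the Observability of a Stable Assignment

Put $n=d+1$. Identify each sensor and each target with its vector $(1,p)\in\mathbb R^n$. For a finite family $S$ of vectors, let $M_S=\sum_{x\in S}xx^T$ and
$$D(S,t)=\sum_{B\subseteq S,\ |B|=d}\det(B,t)^2. \tag{1}$$
By the Cauchy–Binet formula, $\det\mathbb O(S,t)=D(S,t)$. If $|t|=1$, then $D(S,t)$ is the determinant of the quadratic form $M_S$ restricted to $t^\perp$. We write $\preceq_t$ for the order of quadratic forms on $t^\perp$.

A *frame* is a choice of linear coordinates on $\mathbb R^n$. Changing the frame or rescaling $t$ multiplies $D(\cdot,t)$ by a constant and preserves $\preceq_t$. In a given frame, define
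$$w(x)=\max(1,|x|),\qquad m(S)=\sum_{x\in S}\min(1,|x|^2).$$
For $|t|=1$, Hadamard's inequality gives
$$D(S,t)\le m(S)^d\prod_{x\in S}w(x)^2. \tag{2}$$
We will find one frame in which (2) is tight up to a constant for all teams of a stable assignment.

A *system* consists of a finite family $X$ of vectors, targets $t_l$, and disjoint $d$-element *bases* $B_l\subseteq X$ with $\det(B_l,t_l)\neq0$. The other vectors of $X$ are *spare*. A *short move* takes at most $n$ bases and at most one spare vector, and forms from them new disjoint bases for the same targets. Its *gain* is the factor by which it multiplies $\prod_l|\det(B_l,t_l)|$. The system is *$\kappa$-regular* in a frame if
$$|\det(B_l,t_l)|\ge\kappa^{-1}|t_l|\prod_{a\in B_l}w(a)\ \text{ for all }l,\qquad w(x)\le\kappa\ \text{ for all spare }x.$$

**Lemma 1.** *Let $\beta\ge2$. If no short move has gain above $\beta$, then the system is $\beta^C$-regular in some frame.*

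Proofs omitted from the main text are in the appendix. The next lemma replaces a large team by a few vectors.

**Lemma 2.** *Let $0<\varepsilon\le1/2$. Every finite family $U\subset\mathbb R^n$ can be split into at most $\varepsilon^{-C}$ parts $U_i$, with vectors $y_i$ such that $y_iy_i^T\preceq M_{U_i}$ and $\sum_iy_iy_i^T\succeq(1-\varepsilon)M_U$.*

*Proof.* Work in the span of $U$, with coordinates in which $M_U=I$. Split $U$ into cones of angular radius $\sqrt{\varepsilon/n}$. Let $y_iy_i^T$ be the leading spectral term of $M_{U_i}$. Then $|y_i|^2\ge(1-\varepsilon/n)\operatorname{tr}M_{U_i}$. Hence the remainders are positive semidefinite and have total trace at most $\varepsilon$. ∎

We call the $y_i$ the *$\varepsilon$-proxies* of $U$. A single vector is its own proxy. Replacing a proxy by its part never decreases $D$.

**Proposition 1.** *Let $A$ be nearly $k_j$-stable for Problem $j$. There is a frame in which, with targets scaled to unit length, all teams and all idle sensors $x$ satisfy*
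$$m(A_l)\le C,\qquad D(A_l,t_l)\ge c\prod_{a\in A_l}w(a)^2,\qquad w(x)\le C. \tag{3}$$

*Proof.* In Problem 2, the teams form a system, and a short move is an $n$-exchange. Lemma 1 applies with $\beta=2$.

Consider Problem 1. The leverages $(p_s-p_{t_l})^T\mathbb O(A_l,t_l)^{-1}(p_s-p_{t_l})$ of the sensors in $A_l$ sum to $d$. So $A_l$ splits into at most $8d+1$ groups, each a singleton or of total leverage at most $1/4$. A group $G$ of the second kind satisfies $M_G\preceq_{t_l}\frac14M_{A_l}$.

Let $Y_l$ consist of the $\frac12$-proxies of all these groups. Then $|Y_l|\le C$ and $M_{Y_l}\succeq\frac12M_{A_l}$. Choose $B_l\subseteq Y_l$ maximizing $|\det(B_l,t_l)|$, so that $\det(B_l,t_l)^2\ge cD(A_l,t_l)$. These bases form a system on $\bigcup_lY_l$.

A short move concerns at most $n+1$ targets: those whose bases change, and the owner of the spare vector. Give each of them the parts represented by its resulting basis, and distribute their remaining sensors arbitrarily among them. For a move of gain $g$, this $(d+2)$-exchange raises $\omega$ by at least $2\log g-C$. Hence $g\le C$. Lemma 1 now gives a frame in which
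$$D(A_l,t_l)\ge\det(B_l,t_l)^2\ge c\prod_{y\in Y_l}w(y)^2. \tag{4}$$

Let $y\in Y_l$ be a proxy of a non-singleton group $G$. Then
$$M_{Y_l-y}\succeq\tfrac12M_{A_l}-M_G\succeq_{t_l}\tfrac14M_{A_l},$$
so $D(Y_l-y,t_l)\ge4^{-d}D(A_l,t_l)$. Comparing (2) for $Y_l-y$ with (4) gives $w(y)\le C$. Thus $\operatorname{tr}M_G\le C$ and $\prod_{x\in G}w(x)^2\le e^{\operatorname{tr}M_G}\le C$. Together with (4), this proves (3). ∎

**Corollary 1.** *A nearly $k_j$-stable assignment has loss at most $C$ per target.*

*Proof.* Use the frame of Proposition 1, and let $A^*$ be optimal. In both problems, $\sum_lm(A_l^*)\le CL$. Also, $A^*$ uses at most $dL$ sensors that are idle in $A$, and each has $w\le C$. Apply (2) to $A^*$ and (3) to $A$. The factors $w$ of the common sensors cancel. ∎

This proves the "if" part of Theorem 1.

## IV. Assignment Algorithm

### A. Larger Exchanges

**Proposition 2.** *If $k_j\le k\le L$, then a nearly $k$-stable assignment has loss at most $Ck^{-c}$ per target.*

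When $L\le k$, a $k$-stable assignment is optimal. So Proposition 2 gives the upper bound in Theorem 2.

The idea is to sample $k$ targets and imitate their optimal teams with the sensors they currently hold. The difficulty is that one failed imitation can have value $-\infty$. We therefore imitate under a smoothed objective, and then show that smoothing barely changes the optimum of the sample. The latter step rests on the following fact.

**Lemma 3.** *Let $\kappa\ge2$. Suppose two systems have the same vectors and targets, and each is $\kappa$-regular in a frame of its own. Then the second is $\kappa^C$-regular in the frame of the first.*

Fix a frame and $\Lambda\ge1$. Put $\theta(x)=\max(1,|x|/\Lambda)$ and $\tilde x=x/\theta(x)$. We call $x$ *clipped* if $\theta(x)>1$. Let $\mathcal E$ consist of the $n$ coordinate vectors divided by $\Lambda$. For unit targets, the smoothed objective is
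$$F_l(S)=\log D(\tilde S\cup\mathcal E,t_l).$$

**Lemma 4.** *There is a constant $C_1\geq 1$, depending only on $d$, with the following property. Let a system on $X$ with unit targets $t_1,\dots,t_k$ be $\kappa$-regular. Let $\kappa\ge2$, $d\le J\le\kappa$ and $\Lambda\ge\kappa^{C_1}$. For any disjoint $P_1,\dots,P_k\subseteq X$ of size at most $J$, there are disjoint $Q_1,\dots,Q_k\subseteq X$ of size at most $J$ with*
$$\sum_l\log D(Q_l,t_l)\ge\sum_lF_l(P_l)+2\sum_{x\in X}\log\theta(x)-\frac k\kappa.$$

### B. An Approximation Scheme for Problems 1 and 2

Choose $k\ge d+2$ so that the bound in Proposition 2 is at most $\varepsilon$.

**Algorithm 1: Exchange Assignment**

1. Find an observable assignment, or report that none exists.
2. If $L\le k$, return an assignment within $\varepsilon$ of the optimum.
3. For each set of $k$ targets, compute an exchange on that set within $1/2$ of the best one.
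4. If one of these raises $\omega$ by at least $\log(3/2)$, perform it and return to Step 3. Otherwise return the current assignment.

*Proof of Theorem 3.* Step 1 asks for disjoint bases of the $L$ linear matroids given by the vectors $p_s-p_{t_l}$. The matroid partition algorithm [15] solves this in polynomial time. Finite values of $\omega$ are polynomially bounded in the input length, so there are polynomially many rounds. Since $\frac12+\log\frac32<1$, the output of Step 4 is nearly $k$-stable, and Proposition 2 applies.

It remains to optimize over at most $k$ targets within a given error $\delta$. For Problem 2, we enumerate all choices.

For Problem 1, we use standard rounding. Guess a maximum-volume basis of each optimal team. In the coordinates of this basis, the team's other relative positions $v$ lie in $[-1,1]^d$, and its matrix is at least $I$. Let each remaining sensor either stay out or join a team for which its coordinates lie in $[-1,1]^d$.

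Round the entries of every $vv^T$ to multiples of $\eta/(dN)$, where $\eta=\delta/(2dk)$. Dynamic programming over the sensors finds one assignment for each of the polynomially many attainable tuples of rounded sums. Two assignments with the same tuple have team matrices within $2\eta$ in operator norm. Their values therefore differ by at most $2dk\eta=\delta$. Keep the best assignment found, and add the remaining sensors arbitrarily. ∎

## V. Worst-Case Examples

Call a nonempty family $\mathcal F$ of observable assignments a *$k$-trap* if every $k$-exchange from $\mathcal F$ to its complement ends at a value strictly below $\max_{\mathcal F}\omega$. The best member of a $k$-trap is $k$-stable. A trap survives small perturbations, so the coincident points below can be moved into general position.

When $N=dL$, we may describe an instance by arbitrary nonzero vectors. Indeed, a change of frame followed by rescaling puts them all in the form $(1,p)$. Every observable assignment has teams of size $d$, so all values shift by the same constant.

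Number the coordinates $0,\dots,d$. A *block* is a target together with a basis. Each vector in Sections V-A and V-B has a *type* in $\{0,\dots,d\}$, and a block is *rainbow* if it contains every type. We use two observations.

**(a)** Suppose every vector of type $i$ is $e_i$, except for $r$ vectors that are $e_i$ plus a multiple of $e_{i+1}$, with $i<d$. Arrange all the vectors in $b$ non-singular blocks. A nonzero Leibniz term of each block assigns every vector to the coordinate equal to its type, or to the next one. Hence the sum of the types is at least $b\binom n2-r$. If this sum equals $b\binom n2$, then every block is rainbow.

**(b)** Let $P$ have order at least two, zero diagonal, positive off-diagonal entries and spectral radius below $1$. Then $0<\det(I-P)<1$, because $\log\det(I-P)=-\sum_{i\ge1}\operatorname{tr}(P^i)/i$.

### A. Exchanges Among $d$ Targets Fail for Problem 2

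Fix $K>1$ and a small $\zeta>0$. With indices modulo $n$, define the *special* vectors
$$v_i=e_i-Ke_{i+1}-\zeta\sum_{j\ne i}e_j.$$
Both $e_i$ and $v_i$ have type $i$. There are $n$ blocks. Block $i$ consists of $v_i$ and all $e_j$ with $j\neq i$, and its target is $e_{i+1}$.

Let $\mathcal F$ contain the assignments in which every block is rainbow and has exactly one special vector. All have value $0$. Replacing $v_i$ by $v_{i-1}$ in every block gives value at least $2n\log K$.

Any $d$ blocks of a member of $\mathcal F$ miss one special vector. After a cyclic relabeling, it is $v_d$. By (a) at $\zeta=0$, an exchange that creates a non-rainbow block has determinant product $O(\zeta)$. Any other exchange that leaves $\mathcal F$ puts two special vectors in one block. That block has determinant below $1$ in absolute value by (b), since its matrix $P$ is nilpotent at $\zeta=0$. No rainbow block exceeds $1$.

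Thus $\mathcal F$ is a $d$-trap for small $\zeta$. Letting $K\to\infty$ gives $\Gamma_2(d)=\infty$.

### B. Exchanges Among $d+1$ Targets Fail for Problem 1

Fix $K>1$. Take $\zeta>0$ small, and then $\xi\in(0,\zeta^2)$ small in terms of $\zeta$. Implied constants may depend on $K$ and $d$. The special vectors are now
$$v_i=e_i-e_{i+1}-\zeta^2\sum_{j\ne i}e_j\quad(0\le i<d),\qquad v_d=e_d-\zeta\sum_{j\ne d}e_j.$$
The other vectors are $e_0$ and $f_i=e_i+\xi e_0$ for $1\le i\le d$. The type of a vector is its subscript. Each vector represents the point obtained by dividing by its coordinate $0$. This multiplies a sensor by a *scale* of absolute value $1$ for $e_0$, $\zeta^{-1}$ for $v_d$, and at least $\zeta^{-2}$ otherwise.

There are $d+2$ targets:

- a target $v_0$, holding $f_1,\dots,f_d$;
- for each $1\le i\le d$, a target $e_0$ holding $v_i$ and all $f_j$ with $j\ne i$;
- a target $v_d$, the *depot*, holding $f_1,\dots,f_{d-1}$ and $H=\lceil K/\zeta^2\rceil$ copies of $e_0$.

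Sensors other than $e_0$ are *far*. Let $\mathcal F$ contain the assignments in which the depot holds all copies of $e_0$ and, counting these copies once, every target and its team form a rainbow block with exactly one special vector.

Take at most $d+1$ targets in a member of $\mathcal F$, and redistribute their sensors. Normalize the product of their determinants $D$ by removing the scales of the targets and far sensors, and dividing by $H$ if the depot is included. The original distribution has normalized value $1+O(\xi)$.

Expand the product by (1), and collect terms that differ only in the copies of $e_0$ used. This gives $O(1)$ *patterns*. Without the depot, every pattern uses all far sensors. With it, a pattern that uses $e_0$ in $j$ bases leaves $j-1$ far sensors unused. It then contributes at most $H^{j-1}\prod_{\text{unused}}\text{scale}^{-2}$ times the product of its squared block determinants. There are three cases.

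1. A far sensor other than $v_d$ is unused. The contribution is $O(\zeta^2)$.
2. Only the sensor $v_d$ is unused. The sum of types then falls short of $b\binom n2$ by $d$. By (a), non-singularity at $\zeta=\xi=0$ needs all of $v_0,\dots,v_{d-1}$. Together with the depot and the unused sensor, these are $d+2$ special vectors, but at most $d+1$ are present. The contribution is again $O(\zeta^2)$.
3. All far sensors are used. By (a), the contribution is $O(\zeta^2)$ unless all blocks are rainbow.

So a redistribution with normalized value at least $1/2$ places the far sensors as in a rainbow pattern. Suppose it also moves $H_l$ copies of $e_0$ from the depot to target $l$. This multiplies the value by
$$\Big(1-\sum_l H_l/H\Big)\prod_l(1+H_lq_l),$$
where $q_l$ is the leverage of $e_0$ with respect to the far sensors of team $l$. Cases 1 and 2 give $Hq_l=O(\zeta^2)$. Hence the factor is below $1$ unless every $H_l$ is zero.

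Finally, by (b), putting two special vectors in one block strictly lowers the value at $\xi=0$, and therefore also for small $\xi$. Thus $\mathcal F$ is a $(d+1)$-trap.

Now let all $d+2$ targets trade. The depot gives half its copies of $e_0$ to the target $v_0$. For $0\le i<d$, move $f_{i+1}$ from the block of $v_i$ to the team holding the sensor $v_{i+1}$. The pattern that leaves the sensor $v_d$ unused has block determinants $\pm1+O(\zeta)$. It contributes $(1-o(1))H\zeta^2/4\ge(1-o(1))K/4$. Letting $K\to\infty$ gives $\Gamma_1(d+1)=\infty$, which completes the proof of Theorem 1.

### C. No Fixed Exchange Size Is Exact

Let $L=2k+1$. In the plane of $e_0$ and $e_1$, place unit targets at angles $\pi l/L$ and unit sensors at angles $\pi/2+\pi(l+1)/L$, for $l=1,\dots,L$. Add $L$ sensors equal to each of $e_2,\dots,e_d$.

An observable assignment gives each target one copy of each added vector and one planar sensor. If target $l$ receives planar sensor $l'$, its value is $\varphi(r_l)=\log\cos^2(\pi r_l/L)$, where $r_l\equiv l'+1-l\pmod L$ and $|r_l|\le k$. The optimum is $0$.

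Start with all $r_l=1$. After an exchange among $j\le k$ targets, their offsets satisfy $\sum r_l\equiv j\pmod L$, so $|\sum r_l|\ge j$. The function $\varphi$ is even and strictly concave. Hence $\sum\varphi(r_l)\le j\varphi(1)$, with equality only if all $r_l=1$. These assignments form a $k$-trap with loss $-\varphi(1)>\pi^2/L^2$ per target. This proves the lower bound in Theorem 2 for both problems.

## VI. Conclusion

For the log determinant in the squared-range model, exchanges among $d+1$ targets control the loss of $d$-sensor teams, and exchanges among $d+2$ targets control that of arbitrary teams. Neither number can be lowered. Larger exchanges give an approximation scheme in every fixed dimension.

The constants in our upper bounds are large, and we have not evaluated the algorithm experimentally. The exact decay exponent of $\Gamma_j(k)$ remains open, as does the corresponding threshold for the inverse condition number.

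## Appendix

### Proof for Lemma 1

View a square matrix $W$ as a weighted digraph. For a set $E$ of arcs of a cycle, let $W[E]$ be the submatrix whose rows are their tails and whose columns are their heads, ordered so that the arcs lie on the diagonal.

**Claim.** *Let $W$ have unit diagonal and rank at most $r$, and let $\beta\ge1$. At least one of the following holds.*

1. *Some cycle satisfies $\prod_i|\det W[E_i]|>\beta$ for every partition of its arcs into sets $E_i$.*
2. *There are $z_i>0$ with $|W_{ij}|\le\mu z_i/z_j$ for all $i,j$, where $\mu=(r+1)!\,r!\,\beta$.*

*Proof of the claim.* The *mean* of a cycle is the geometric mean of the moduli of its arcs. Let $\mu_\ell$ be the maximum of $\beta$ and the means of all cycles of length at most $\ell$, so $\mu_1=\beta$. Diagonal similarities preserve all means and the products in alternative 1.

Suppose $\lambda=\mu_\ell>\ell\mu_{\ell-1}$ for some $2\le\ell\le r$. Take a cycle of length $\ell$ and mean $\lambda$, and scale $W$ so that all its arcs have modulus $\lambda$. Any other entry between its vertices closes, along the cycle, a cycle of some length $\ell'<\ell$. Its modulus is therefore at most $\mu_{\ell-1}^{\ell'}/\lambda^{\ell'-1}\le\mu_{\ell-1}$. By Gershgorin's theorem, every eigenvalue of every $W[E_i]$ has modulus at least $\lambda-(\ell-1)\mu_{\ell-1}>\beta$. This gives alternative 1.

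Otherwise, $\mu_r\le r!\beta$. Let $\lambda=\max_\ell\mu_\ell$. The lengths $\log(\lambda/|W_{ij}|)$ have no negative cycle, so shortest-path potentials scale all entries to modulus at most $\lambda$. It remains to show $\lambda\le(r+1)!\mu_r$.

If $\lambda>\mu_r$, a cycle of mean $\lambda$ has more than $r$ arcs, all now of modulus $\lambda$. Let $E$ consist of $r+1$ consecutive arcs. Each entry below the diagonal of $W[E]$ closes a cycle of length at most $r$, so it has modulus at most $\mu_r$. Since $W[E]$ is singular, its Leibniz expansion gives $\lambda^{r+1}\le(r+1)!\lambda^r\mu_r$. This proves the claim.

Add a spare zero vector $o$ to $X$. For $a\in B_l$, let $a^*$ be the linear functional that is $1$ on $a$ and vanishes on $t_l$ and $B_l-a$. Define $W_{xa}=a^*(x)$ when $a$ lies in a basis, and $W_{xy}=1$ when $y$ is spare. This matrix has unit diagonal and rank at most $n+1$.

Suppose alternative 1 holds. Taking all arcs as one set shows that the columns indexed by the cycle are independent. So the cycle has at most one spare vector and at most $n$ basis vectors. Replace each head that lies in a basis by its tail. This multiplies $|\det(B_l,t_l)|$ by $|\det W[E_l]|$, where $E_l$ is the set of arcs with heads in $B_l$. An arc into a spare vector contributes $1$. The gain exceeds $\beta$, so in particular $o$ is not inserted. This contradicts the hypothesis.

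Hence alternative 2 holds, with $\mu\le C\beta$. Normalize $z_o=1$. The entries $W_{xo}$ give $z_x\ge1/\mu$ for all $x$. The entries $W_{oy}$ give $z_y\le\mu$ for spare $y$.

The seminorm $\nu(v)=\max_az_a|a^*(v)|$ satisfies $\nu(x)\le\mu z_x$ on $X$. Add a sufficiently small multiple of a norm. John's theorem [16] places any norm on $\mathbb R^n$ within a factor $\sqrt n$ of a Euclidean one. We obtain a frame with $\nu(v)\le|v|$ for all $v$, and $w(x)\le C\mu z_x$ on $X$.

Spare vectors therefore have $w\le C\mu^2$. The functionals $a^*$, $a\in B_l$, have norms at most $1/z_a$ and are dual to the projection of $B_l$ on $t_l^\perp$. Hadamard's inequality gives
$$\frac{|\det(B_l,t_l)|}{|t_l|}\ge\prod_{a\in B_l}z_a\ge(C\mu)^{-d}\prod_{a\in B_l}w(a).\qquad∎$$

### Proof for Lemma 3

By the singular value decomposition, we may assume that the second frame is obtained from the first by $g=\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_n})$. Put $\lambda_0=0$ and $h=\log(n!\kappa)$. For a target, write $w(t)=|t|$. Let $w'$ denote the same quantities in the second frame, and put $\delta(v)=\log(w'(v)/w(v))$.

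Consider a basis of the first system together with its target. By regularity, some Leibniz term of their determinant has modulus at least $e^{-h}\prod w(v)$. No coordinate of $v$ exceeds $w(v)$ in modulus. So these $n$ vectors can be labeled $1,\dots,n$ in such a way that the vector $v$ with label $i$ has $|v_i|\ge e^{-h}w(v)$. It follows that $\delta(v)\ge\lambda_i-h$. Give the spare vectors label $0$; they satisfy $\delta(v)\ge-h$.

The symmetric argument labels the second system. Every vector and target thus has two labels $\alpha(v),\alpha'(v)$ with
$$\lambda_{\alpha(v)}-h\le\delta(v)\le\lambda_{\alpha'(v)}+h.$$
The two labelings use each label equally often. Hence the digraph on $\{0,\dots,n\}$ with arcs $\alpha(v)\to\alpha'(v)$ has equal in- and out-degrees, and every arc lies on a cycle of length at most $n+1$. Along each arc, $\lambda$ falls by at most $2h$. So along each arc it rises by at most $2nh$, and
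$$\delta(v)\ge\lambda_{\alpha'(v)}-(2n+1)h.$$

A spare vector of the second system therefore has $w\le\kappa e^{(2n+1)h}$. For a basis $B$ of the second system with target $t$,
$$\frac{|\det(B,t)|}{\prod_{v\in B+t} w(v)}=\frac{|\det(gB,gt)|}{\prod_{v\in B+t} w'(v)}\exp\Big(\sum_{v\in B+t}\delta(v)-\sum_{i=1}^n\lambda_i\Big)\ge\kappa^{-1}e^{-n(2n+1)h}.\qquad∎$$

### Proof for Lemma 4

Choose disjoint $Q_l\subseteq X$ of size at most $J$ that maximize $\sum_lF_l(Q_l)$. Let $X'$ consist of $\tilde X$ and one copy $\mathcal E_l$ of $\mathcal E$ for each target. After clipping, the given bases form a $\kappa$-regular system on $X'$, because clipping divides the determinant and the product of the $w$'s by the same factor.

Form a second system on $X'$ by choosing $B_l\subseteq\tilde Q_l\cup\mathcal E_l$ to maximize $|\det(B_l,t_l)|$. Then $e^{F_l(Q_l)}\le(J+n)^d\det(B_l,t_l)^2$.

A short move concerns at most $n+1$ targets, counting the owner of the spare vector. Give each of them just the members of $X$ in its resulting basis $B_l'$. A basis contains no repeated member of $\mathcal E$, so the new value of $e^{F_l}$ is at least $\det(B_l',t_l)^2$. By the maximality of the $Q_l$, the gain is at most $(J+n)^{d(n+1)/2}$.

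By Lemmas 1 and 3, the second system is $\kappa'$-regular in the given frame, where $\kappa'=\kappa^C$ does not depend on $\Lambda$. Take $\Lambda>\kappa'$. Then no clipped vector is spare, so each belongs to some $B_l$.

For any $d$-element family $B\subseteq\tilde Q_l\cup\mathcal E_l$, regularity and Hadamard's inequality give
$$\frac{|\det(B,t_l)|}{|\det(B_l,t_l)|}\le(\kappa')^{n}\,\frac{\prod_{x\in B}\min(1,|x|)}{\prod_{a\in B_l\setminus B}w(a)}.$$
This is at most $(\kappa')^n/\Lambda$ if $B$ meets $\mathcal E_l$ or omits a clipped vector of $Q_l$. For $C_1$ large enough, such terms make up at most a fraction $1/(2\kappa)$ of the sum (1) for $e^{F_l(Q_l)}$.

Every other term, multiplied by $\prod_{x\in Q_l}\theta(x)^2$, is a term of $D(Q_l,t_l)$. Hence
$$\log D(Q_l,t_l)\ge F_l(Q_l)+2\sum_{x\in Q_l}\log\theta(x)-1/\kappa.$$
Sum over $l$, and recall that the $Q_l$ contain all clipped vectors. ∎

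### Proof for Proposition 2

Work in the frame of Proposition 1. Let $A^*$ be optimal, and put $\Delta=(\omega(A^*)-\omega(A))/L$. Take $\varepsilon$ below a constant depending on $d$. Put $\kappa=\varepsilon^{-C_2}$ and $\Lambda=\kappa^{C_1}$, where $C_2\ge1$ is fixed in Step 3 independently of $\Lambda$. We show that $\Delta\le C\varepsilon\log(1/\varepsilon)$ whenever $k\ge\varepsilon^{-C_3}$, for a suitable constant $C_3$. Together with Corollary 1 for bounded $k$, this proves the proposition.

The function $F_l$ is monotone and submodular, as the log determinant of a positive definite matrix plus rank-one terms [1]. It is $\Lambda^2$-Lipschitz as a function of $M_{\tilde S}$ in the trace norm. Moreover,
$$F_l(S)-F_l(\emptyset)\le d\log\big(1+\Lambda^4m(S)\big). \tag{5}$$

Define $a_l=\log D(A_l,t_l)-2\sum_{x\in A_l}\log\theta(x)$. By (1), we have $\log D(S,t_l)\le F_l(S)+2\sum_{x\in S}\log\theta(x)$. Idle sensors are not clipped, by (3). Hence
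$$\sum_l\big(F_l(A_l^*)-a_l\big)\ge\Delta L. \tag{6}$$

**Step 1: Set aside a reserve.** Call a sensor *small* if $|x|\le\varepsilon$, and *large* otherwise. In Problem 2, put $R=\emptyset$. In Problem 1, we reserve a few small sensors of each team, as follows.

First, $M_{A_l}\succeq_{t_l}cI$. Indeed, by (2) and (3), adding any unit vector to $A_l$ multiplies $D(A_l,t_l)$ by at most $C$.

Let $U_l$ be the set of small sensors in $A_l$. Put each of them in $R_l$ independently with probability $\varepsilon$. Then
$$\mathbb E\,\|\varepsilon^{-1}M_{R_l}-M_{U_l}\|_F^2\le\varepsilon^{-1}\sum_{x\in U_l}|x|^4\le C\varepsilon.$$
For each $l$ separately, condition on this norm being at most $C\sqrt\varepsilon$, an event of probability at least $1/2$. Each sensor then lies in $R=\bigcup_lR_l$ with probability at most $2\varepsilon$, and
$$M_{A_l\setminus U_l}+M_{R_l}\succeq_{t_l}\tfrac\varepsilon2M_{A_l}. \tag{7}$$

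In both problems, put $T_l=A_l^*\setminus R$ if $m(A_l^*)\le1/\varepsilon$, and $T_l=\emptyset$ otherwise.

In the first case, order $A_l^*$ and write $F_l(A_l^*)-F_l(\emptyset)$ as a sum of marginal gains. By submodularity, deleting $R$ loses at most the gains of the deleted sensors. By (5), the expected loss is at most $C\varepsilon\log\Lambda$. In the second case, (5) bounds the loss by $C\varepsilon\,m(A_l^*)\log\Lambda$. Since $\sum_lm(A_l^*)\le CL$, (6) shows that we can fix $R$ with
$$\frac1L\sum_l\big(F_l(T_l)-a_l\big)\ge\Delta-C\varepsilon\log\Lambda. \tag{8}$$

**Step 2: Imitate the optimum on a sample.** Put $\rho=\varepsilon^2/\Lambda^4$. Assign to each sensor a direction $u$ within $\rho$ of its own, from a fixed set of at most $C\rho^{-d}$ unit vectors. If $|\tilde x|^2\le\rho^n$, call the sensor *fine* and give it weight $\nu=|\tilde x|^2$. Otherwise let $\nu$ be $|\tilde x|^2$ rounded down to a power of $1+\rho$. Then $\tilde x\tilde x^T$ is within $C\rho\nu$ of $\nu uu^T$ in trace norm.

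A *class* consists of the fine sensors with one direction, or of the other sensors with one direction and one weight. There are $q\le\rho^{-C}$ classes. In a given class, the *demand* of target $l$ is the weight of the non-idle members of $T_l$. Its *supply* is the weight of $A_l\setminus R$. Each is at most $\Lambda^2/\varepsilon$, even when summed over classes. In every class, total demand is at most total supply.

Choose a uniformly random set $\mathcal I$ of $k$ targets, and pool the sensors of $A_l\setminus R$ for $l\in\mathcal I$. By the variance bound for sampling without replacement, the expected positive part of demand minus supply on $\mathcal I$ is at most $\sqrt k\Lambda^2/\varepsilon$ in each class.

For $l\in\mathcal I$, start a team $P_l$ with the idle members of $T_l$. In each class, add pooled sensors to $P_l$ for as long as their weight does not exceed its demand. In Problem 2, skip the fine classes. This ensures $|P_l|\le d$ and leaves demand at most $d\rho^n$ unmet per target.

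If a class runs out, its unmet demand equals demand minus supply. Otherwise its unmet demand is zero for a non-fine class, and below $\rho^n$ per target for a fine class. There are at most $C\rho^{-d}$ fine classes. The Lipschitz bound now gives
$$\mathbb E\sum_{l\in\mathcal I}\big(F_l(T_l)-F_l(P_l)\big)\le C\frac{\Lambda^4}{\varepsilon}\big(\rho k+q\sqrt k\big)\le C\varepsilon k,$$
provided $k\ge(q/\rho)^2$. This condition fixes $C_3$. By (8), some choice of $\mathcal I$ satisfies
$$\sum_{l\in\mathcal I}\big(F_l(P_l)-a_l\big)\ge k\big(\Delta-C\varepsilon\log\Lambda\big). \tag{9}$$
The construction also gives $m(P_l)\le2m(T_l)\le2/\varepsilon$.

**Step 3: Remove the smoothing.** In Problem 2, let $X$ consist of the idle sensors and the teams $A_l$, $l\in\mathcal I$. These form a $C$-regular system by (3). Take $J=d$.

In Problem 1, replace the small sensors of each $P_l$ by their $\varepsilon$-proxies. These have length at most $\sqrt{2/\varepsilon}$, so they are not clipped. The replacement lowers $F_l$ by at most $2d\varepsilon$ and leaves $|P_l|\le\varepsilon^{-C}$.

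Let $Y_l$ consist of the large sensors of $A_l$ and the $\varepsilon$-proxies of $R_l$. Then $|Y_l|\le\varepsilon^{-C}$. The proxies of $R_l$ have total squared length at most $C$. By (7) and (3),
$$D(Y_l,t_l)\ge(\varepsilon/4)^dD(A_l,t_l)\ge c\,\varepsilon^d\prod_{y\in Y_l}w(y)^2.$$
So some basis $B_l\subseteq Y_l$ has $|\det(B_l,t_l)|\ge\varepsilon^C\prod_{y\in Y_l}w(y)$. By Hadamard's inequality, the other members of $Y_l$ have $w\le\varepsilon^{-C}$.

Let $X=\bigcup_{l\in\mathcal I}(Y_l\cup P_l)$. Its members represent disjoint sets of sensors held by the targets in $\mathcal I$. For a suitable constant $C_2$, the bases $B_l$ form a $\kappa$-regular system on $X$, and every $|P_l|$ is at most $J=\lfloor\kappa\rfloor$.

In both problems, the clipped vectors of $X$ are exactly those of the teams $A_l$, $l\in\mathcal I$. Lemma 4 and (9) therefore give disjoint $Q_l\subseteq X$ with
$$\sum_{l\in\mathcal I}\big(\log D(Q_l,t_l)-\log D(A_l,t_l)\big)\ge k\big(\Delta-C\varepsilon\log\Lambda\big).$$

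In Problem 2, finiteness forces $|Q_l|=d$. In Problem 1, replace the proxies by their parts, and distribute the remaining sensors of these targets arbitrarily among them. In either case we obtain a $k$-exchange, which raises $\omega$ by at most $1$. Hence
$$\Delta\le\frac1k+C\varepsilon\log\Lambda\le C\varepsilon\log(1/\varepsilon).\qquad∎$$
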